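# THE EVALUATION COMPLEXITY OF LOCAL OPTIMALITY IN MIXED VARIABLE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local solution of a mixed variable problem is stationary in the continuous variables and is no worse than any point in a set of neighbors chosen by the user. We determine, up to logarithmic factors, how many function evaluations are needed to find one. The problem has $K$ categories and a fixed number $n$ of continuous variables in the unit box. The objective has values in $[0,1]$ and a 1-Lipschitz gradient in each category. Each point has at most polylogarithmically many neighbors, and the tolerances are $\varepsilon$ for the projected gradient and $\varepsilon^2$ for comparisons with neighbors. For randomized algorithms the worst-case cost is $\min\{\varepsilon^{-2},(K\varepsilon^{-n})^{\gamma}\}$, where $\gamma=4/(n+4+\sqrt{n^2+16})$. It is attained by a search step that samples at every scale around the incumbent. The exponent falls to $2/(n+4)$ when the neighbors vary with a bounded Lipschitz constant. For deterministic algorithms it is $2/(n+2)$ in both cases. The lower bounds use neighbors that may move the continuous variables, and they hold even if derivatives are available. Without discrete variables, our results give a randomized $O(\varepsilon^{-2n/(n+4)})$ bound for finding a stationary point.

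**Key words.** mixed variable programming, pattern search, evaluation complexity, local search, randomized algorithms, derivative-free optimization

**AMS subject classifications.** 65K05, 68Q17, 90C11, 90C56, 90C60

## 1. Introduction

Audet and Dennis [4] extended pattern search to problems with both continuous and categorical variables. Their user supplies a finite set of neighbors $\mathcal N(x)$ for each point $x$, and a neighbor may differ from $x$ in both kinds of variables. Their algorithm has a limit point $\hat x$ that is stationary in the continuous variables and satisfies

$$f(\hat x)\le f(y)\qquad\text{for all }y\in\mathcal N(\hat x). \tag{1.1}$$

Later methods use related notions of solution [5, 11]. The algorithm combines a local POLL step with a SEARCH step that is left to the user. The convergence proof rests on the POLL step. It does not say what a solution costs, or how much a good SEARCH step can save.

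These questions have been studied for each kind of variable separately. For local search on the hypercube with $M$ vertices, the cost is about $M$ for deterministic algorithms, by Llewellyn, Tovey, and Trick [10], and about $\sqrt M$ for randomized ones, by Aldous [2]. Sharper bounds and other graphs are treated in [1, 6, 15].

For smooth functions of $n$ continuous variables, direct search with sufficient decrease finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ evaluations [14]. Vavasis [13] lowered the cost to $O(\varepsilon^{-2n/(n+2)})$ for fixed $n$ by starting from the best point of a grid. Bubeck and Mikulincer [7] obtained $O(\varepsilon^{-(2n-2)/(n+1)})$ for $n\ge2$, and the optimal exponent for $n=2$ is $1/2$ [7, 9, 13]. These last methods trap the descent between walls. They do not deliver (1.1), because a neighbor can lie on the other side of a wall.

We settle the mixed problem in every fixed dimension. Let $K$ be the number of categories, and let $M=K\varepsilon^{-n}$, which is the order of the number of points of a mesh of size $\varepsilon$. Under the assumptions of section 2.1, with polylogarithmically many neighbors, the worst-case number of evaluations is

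$$E(g)=\min\{\varepsilon^{-2},\,M^{g}\} \tag{1.2}$$

up to factors polylogarithmic in $1/\varepsilon$. The exponent $g$ is as follows.

| | Arbitrary or continuous neighbors | Neighbors with a bounded Lipschitz constant |
|---|---|---|
| Deterministic | $\gamma_D=\dfrac{2}{n+2}$ | $\gamma_D=\dfrac{2}{n+2}$ |
| Randomized | $\gamma=\dfrac{4}{n+4+\sqrt{n^2+16}}$ | $\gamma_L=\dfrac{2}{n+4}$ |

Formally setting $n=0$ recovers the exponents $1$ and $1/2$ of discrete local search. As $n$ grows with $K$ fixed, each exponent of $1/\varepsilon$ tends to $2$.

Our main result is the exponent $\gamma$, which applies to the neighbors allowed in [4]. It is usually irrational, because the problem recurs at smaller scales. Random sampling confines a long descent to a few small regions, and each of these can hide another long descent. The optimal SEARCH step therefore samples at all scales at once. Sampling of this kind is familiar from variable neighborhood search [12], its use in direct search [3], and gradientless descent [8]. To our knowledge, neither the bound for it nor the matching lower bound was known.

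The deterministic upper bound is the method of Vavasis, and our contribution there is that neighbors make it optimal. Our randomized algorithms build on the sampling argument of Aldous. The lower bounds use the separator adversary of [10], the comparison of related instances in [1], and the idea from [15] of attaching a clock to a hidden path.

Section 2 defines the problem, and section 3 describes three algorithms. Section 4 proves the upper and lower bounds and then treats the further optimality conditions of [4]. Section 5 illustrates the exponents and applies the results to purely continuous problems.

## 2. Mixed variables

### 2.1. Approximate local optimality

The domain is $\Omega=[0,1]^n\times\{1,\dots,K\}$, with $n\ge1$. We write $x=(x^c,x^d)$ and call $x^d$ the *category* of $x$. Thus $K$ counts the joint settings of all discrete variables. We assume the following.

**(A1)** The function $f$ maps $\Omega$ into $[0,1]$.

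**(A2)** In each category, the gradient $\nabla^c f$ exists and is 1-Lipschitz in the Euclidean norm.

**(A3)** Each set $\mathcal N(x)\subset\Omega$ contains $x$, has at most $m$ points, and depends measurably on $x$.

Let $P$ be the projection onto $[0,1]^n$, and measure stationarity by

$$\chi(x)=\|x^c-P(x^c-\nabla^c f(x))\|_\infty .$$

**Definition 2.1.** *A point $x\in\Omega$ is an $\varepsilon$-solution if*

$$\chi(x)\le\varepsilon\qquad\text{and}\qquad f(x)\le f(y)+\varepsilon^2\quad\text{for all }y\in\mathcal N(x). \tag{2.1}$$

For $\varepsilon=0$ these are conditions (2.1) and (2.2) of [4]. The two tolerances match, since a gradient of size $\varepsilon$ permits a decrease of order $\varepsilon^2$. A global minimizer is always an $\varepsilon$-solution.

An algorithm knows $n$, $K$, $\varepsilon$, and $\mathcal N$, and pays only for evaluations of $f$. Our algorithms always return an $\varepsilon$-solution, and we bound their expected cost. Our randomized lower bounds concern algorithms that have a fixed budget and succeed with probability at least $3/4$ for every $f$ satisfying (A1) and (A2). By Markov's inequality, they also bound the expected cost of an algorithm that never errs, up to a factor of 4.

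Throughout, $c$ and $C$ denote positive constants that depend only on $n$, and $\varepsilon$ is below a threshold that depends only on $n$. We write $\ell=\log(1/\varepsilon)$.

### 2.2. Two classes of neighbors

As in [4], we call $\mathcal N$ *continuous* if, whenever $x_k\to x$ and $y\in\mathcal N(x)$, there are $y_k\in\mathcal N(x_k)$ with $y_k\to y$.

We call it *$\Lambda$-Lipschitz* if the following holds for all $x,x'$ in the same category: each $y\in\mathcal N(x)$ has a point $y'\in\mathcal N(x')$ in its own category with

$$\|y^c-y'^c\|_\infty\le\Lambda\|x^c-x'^c\|_\infty .$$

The thermal insulation problem of [4] shows the distinction. Changing the material of a given layer, or cutting a given layer in half, is a Lipschitz rule. Removing whichever layer is thinnest is not. Categories with fewer than $n$ continuous variables can be padded with variables that $f$ ignores.

## 3. Pattern search methods

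Our methods share one POLL step and differ in their SEARCH steps. Unlike the method of [4], they use a fixed mesh size, require sufficient decrease, and accept points off the mesh.

### 3.1. The mesh

Let $\Delta$ be the power of two in $(\varepsilon/4,\varepsilon/2]$, and put $\delta=\Delta^2$. A *scale* is a power of two $r\in[\Delta,1]$. At scale $r$, each category is partitioned into dyadic cubes of side $r$, called *$r$-cells*. Boundary points are assigned so that these partitions are nested. The number of $\Delta$-cells is $Z=K\Delta^{-n}$, and $M\le Z\le4^nM$.

For a cell $Q$, let $v(Q)$ be the least value of $f$ at its $2^n$ vertices. Let $Q^+$ be the concentric cube with three times the side, in the same category. Put $\Omega^+=[-1,2]^n\times\{1,\dots,K\}$. We apply $P$ to a point of $\Omega^+$ by projecting its continuous part. Volumes are added over the categories.

### 3.2. The poll set

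The continuous poll points around $x$ form the set

$$\mathcal N^c(x)=\{(P(x^c\pm\Delta e_i),x^d):1\le i\le n\}.$$

The POLL step evaluates $f$ on $\mathcal N^c(x)\cup\mathcal N(x)$. It is *successful* if some value is at most $f(x)-\delta$.

To *descend* from $x$ is to poll repeatedly, moving to the best poll point after each success. Each algorithm in section 3.3 stops at its first unsuccessful poll and returns the point around which it polled.

### 3.3. The algorithms

For $x\in\Omega$, the random search set $\mathcal S(x)$ consists of

- the vertices of the $\Delta$-cell containing $x$;
- for each scale $r$, a point $P(w)$ with $w$ uniform in $Q^+$, where $Q$ is the $r$-cell containing $x$;
- a point $P(w)$ with $w$ uniform in $\Omega^+$.

All draws are independent. The set has at most $C\ell$ points.

**Algorithm MULTISCALE.** Start at any $x_0$. For $k=0,1,\dots$, do the following.

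1. POLL around $x_k$, and stop if the poll is unsuccessful.
2. SEARCH by drawing $\mathcal S(x_k)$ and evaluating $f$ on it.
3. Let $x_{k+1}$ be the best point evaluated in steps 1 and 2.

The other two algorithms work at a single scale $\rho=\sigma\Delta$. If their choice of $\sigma$ gives $\rho>1$, they simply descend from an arbitrary point.

**Algorithm GRID** (after [13]). Let $\sigma$ be the largest power of two with $\sigma^{n+2}\le Z$. Evaluate $f$ at the vertices of all $\rho$-cells, and descend from the best one.

The last algorithm requires $\Lambda$-Lipschitz neighbors. The *successors* of a $\rho$-cell $Q$ are the $\rho$-cells that touch $Q$, together with those within $\ell_\infty$-distance $\Lambda\rho$ of a neighbor of the center of $Q$. There are at most $3^n+m(2\Lambda+2)^n$ successors, and they contain every poll point of every $x\in Q$.

**Algorithm FLOOD.** Let $\sigma$ be the largest power of two with $\sigma^{n+4}\le Z$, and put $\eta=n\rho^2/8$.

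1. Draw $\sigma^2$ independent uniform $\rho$-cells and evaluate $f$ at their vertices. Let $\bar f$ be the least value found. Call a cell $Q$ *low* if $v(Q)<\bar f$.
2. Descend from the best vertex until the incumbent value is below $\bar f-\eta$.
3. Mark the cell of the incumbent. Compute $v$ for each successor of a marked cell and mark the low ones. Continue until no new cell is marked.
4. Descend from the best point among the incumbent and the vertices of the marked cells.

## 4. Proof of the bounds

The exponent $\gamma$ is the smaller root of

$$nt^2-(n+4)t+2=0. \tag{4.1}$$

The larger root is $\beta=2/(n\gamma)$. The polynomial equals $-2$ at $t=1$, so $\gamma<1<\beta$ and $n\gamma<2$. The root $\beta$ will govern the sizes of the nested regions in the lower bound.

### 4.1. Behavior of the iterates

The first lemma contains everything that the upper bounds need from smoothness.

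**Lemma 4.1.** *Let $x\in\Omega$.*

(i) *If $\chi(x)>\varepsilon$, then some point of $\mathcal N^c(x)$ has value below $f(x)-3\delta/2$. Hence an unsuccessful poll around $x$ shows that $x$ is an $\varepsilon$-solution.*

(ii) *If $x$ lies in an $r$-cell $Q$, then $v(Q)\le f(x)+nr^2/8$.*

(iii) *For every scale $r$ there is a cube $W\subset\Omega^+$ of side $r$, with $x$ as a vertex, such that $f(P(w))\le f(x)+nr^2/2$ on $W$.*

*Proof.* For $y$ in the category of $x$, assumption (A2) gives

$$f(y)\le f(x)+\nabla^c f(x)^T(y^c-x^c)+\tfrac12\|y^c-x^c\|_2^2. \tag{4.2}$$

In case (i), some partial derivative exceeds $2\Delta$ in absolute value, and its coordinate can move downhill by more than $2\Delta$. Apply (4.2) to a step of length $\Delta$. The last assertion follows because $\delta\le\varepsilon^2$.

For (ii), choose a random vertex of $Q$ with mean $x^c$. Each coordinate has variance at most $r^2/4$. Take expectations in (4.2).

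For (iii), orient each edge of $W$ against the sign of the corresponding partial derivative. Projection can only shorten each component of the displacement, so the linear term in (4.2) is nonpositive. □

The analysis of MULTISCALE does not depend on where the poll leads. Call a finite random sequence $x_0,x_1,\dots$ *descending* if each $\mathcal S(x_k)$ is drawn with fresh randomness after $x_k$ is determined, and

$$f(x_{k+1})\le\min\Big\{f(x_k)-\delta,\ \min_{y\in\mathcal S(x_k)}f(y)\Big\}.$$

Such a sequence has at most $1+1/\delta$ terms. Its tail from a stopping time, conditioned on the past, is again descending.

Let $\theta(r)$ be the supremum of the expected number of visits to an $r$-cell, over all such cells and all descending sequences. By Lemma 4.1(ii), every visit to a $\Delta$-cell after the first has a value within $n\delta/8$ of the infimum over that cell. Therefore

$$\theta(\Delta)\le 2+n/8. \tag{4.3}$$

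The next lemma relates different scales.

**Lemma 4.2.** *Let $\rho=\sigma\Delta$ be a scale. Let $A$ be either $\Omega$ or a cell of side at least $\rho$, and let $Z_A$ be the number of $\Delta$-cells in $A$. The expected number of visits of a descending sequence to $A$ is at most*

$$2n\sigma^2+9^nZ_A\,\sigma^{-n-2}\,\theta(\rho). \tag{4.4}$$

*Proof.* Put $\tau=n\sigma^2$. Every visit to $A$ draws a uniform point of $A^+$. We may generate an independent uniform sequence $w_1,w_2,\dots$ in advance and use $w_j$ at the $j$th visit. Set

$$\bar f=\min_{j\le\tau}f(P(w_j)),\qquad U=\{w\in A^+:f(P(w))<\bar f\}.$$

The probability that $w_{\tau+1}$ is strictly better than all its predecessors is at most $1/(\tau+1)$. Hence

$$\mathbb E\operatorname{vol}U\le 3^n\operatorname{vol}(A)/\tau .$$

Call a visit *late* if it follows the first $2\tau$ visits to $A$. Visit number $\tau+1$ has value at most $\bar f$, so a late visit has value at most $\bar f-\tau\delta=\bar f-n\rho^2$.

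Suppose that a $\rho$-cell $Q\subset A$ receives a late visit. By Lemma 4.1(iii), $U\cap Q^+$ contains a cube of volume $\rho^n$. Almost every point lies in at most $3^n$ of the sets $Q^+$. So at most $3^n\rho^{-n}\operatorname{vol}U$ cells receive a late visit, and the expectation of this number is at most $9^nZ_A\sigma^{-n-2}$.

Conditioned on the past at its first late visit, a $\rho$-cell receives at most $\theta(\rho)$ expected visits from then on. Summing over the cells and adding the first $2\tau$ visits gives (4.4). □

Solving this recursion produces the exponent $\gamma$.

**Proposition 4.3.** *A descending sequence has expected length at most $C\,E(\gamma)$.*

*Proof.* We show by induction on the scale that $\theta(r)\le C_0(r/\Delta)^{n\gamma}$, for a constant $C_0\ge4n\cdot36^2$.

Given $A$, choose the power of two $\sigma$ with

$$18Z_A^{\gamma/2}\le\sigma<36Z_A^{\gamma/2}.$$

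Suppose that $\rho=\sigma\Delta$ is a scale allowed in Lemma 4.2 for which the claim is known. By (4.1),

$$1-\tfrac{\gamma}{2}(n+2-n\gamma)=\gamma .$$

Since also $n+2-n\gamma>n$, the bound (4.4) is at most

$$2n\cdot36^2Z_A^\gamma+9^n18^{-n}C_0Z_A^\gamma\le C_0Z_A^\gamma. \tag{4.5}$$

If $A$ is an $r$-cell, then $Z_A=(r/\Delta)^n$. Because $n\gamma<2$, we have $\rho<r$ once $r/\Delta$ exceeds a constant, and (4.5) is the induction step. The remaining scales are covered by (4.3) and the bound $\theta(r)\le(r/\Delta)^n\theta(\Delta)$, if $C_0$ is large enough.

Finally, take $A=\Omega$. If $\rho\le1$, then (4.5) bounds the expected length by $C_0Z^\gamma$. If $\rho>1$, then $1/\delta<\sigma^2\le36^2Z^\gamma$. The length never exceeds $1+1/\delta$, so the result holds in both cases. □

We can now state the upper bounds.

**Theorem 4.4.** *Under* (A1)–(A3), *the following hold.*

(i) MULTISCALE *finds an $\varepsilon$-solution with at most $C(m+\ell)E(\gamma)$ evaluations in expectation.*

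(ii) GRID *finds one with at most $CmE(\gamma_D)$ evaluations.*

(iii) *If $\mathcal N$ is $\Lambda$-Lipschitz,* FLOOD *finds one with at most $Cm(1+\Lambda)^nE(\gamma_L)$ evaluations in expectation.*

*Proof.* Correctness follows from Lemma 4.1(i). The iterates of MULTISCALE form a descending sequence, so Proposition 4.3 gives (i).

In (ii) and (iii), the quantity $\min\{\sigma^2,1/\delta\}$ is at most a constant times the relevant value of $E$. If $\rho>1$, this minimum is $1/\delta$, and plain descent makes at most $1+1/\delta$ polls. Assume now that $\rho\le1$, so that the minimum is $\sigma^2$.

GRID evaluates at most $2^nZ\sigma^{-n}\le C\sigma^2$ vertices. By Lemma 4.1(ii), the best of them is within $n\rho^2/8$ of the global minimum. Thus at most $n\sigma^2/8$ polls can succeed. This proves (ii).

In FLOOD, steps 1 and 2 cost at most $Cm\sigma^2$. A fresh uniform cell is low with probability at most $1/(\sigma^2+1)$. The expected number of low cells is therefore at most $Z\sigma^{-n-2}\le C\sigma^2$. By Lemma 4.1(ii), any cell containing a point of value below $\bar f-\eta$ is low. Hence all marked cells are low, and step 3 has expected cost at most $Cm(1+\Lambda)^n\sigma^2$.

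Every incumbent in step 4 has value below $\bar f-\eta$, so its cell is low. The cell of the first incumbent touches a marked cell, and each later cell is a successor of the preceding one. By induction, all these cells are marked. If $x$ is the first incumbent of step 4 and $x'$ is a later one, lying in $Q$, then

$$f(x')\ge v(Q)-\eta\ge f(x)-\eta .$$

So at most $\eta/\delta=n\sigma^2/8$ polls succeed in step 4. □

### 4.2. The main results

We now show that each exponent in Theorem 4.4 is optimal. The sets of neighbors below depend on $n$, $K$, and $\varepsilon$, but not on the objective. The bounds hold even if an evaluation returns all derivatives of $f$.

Fix a $C^\infty$ function $\varphi:\mathbb R^n\to[0,1]$ that equals 1 on $[1/4,3/4]^n$ and has compact support in $(0,1)^n$. Let $c_1\ge1$ bound the norm of its Hessian. For an open cube $Q$ of side $r$ in some category, let $\varphi_Q$ be the copy of $\varphi$ scaled to $Q$. Its Hessian has norm at most $c_1/r^2$. It equals 1 on the *core* of $Q$, the closed concentric cube of side $r/2$.

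Both randomized bounds rest on the following form of the argument in [1]. Let $\omega=(\omega_1,\dots,\omega_{T-1})$ be independent uniform bits, and set $\omega_t=0$ for $t\le0$. Choose $u$ uniformly from $\{0,\dots,T-1\}$, and obtain $\omega'$ by redrawing the bits with index greater than $u$. The pairs $(\omega,\omega')$ and $(\omega',\omega)$ have the same distribution.

**Lemma 4.5.** *Fix a finite family of open cubes. Suppose that each $\omega$ makes some of them active and one of them final, and that distinct final cubes are disjoint. Let $f_\omega$ be objectives satisfying* (A1) *and* (A2)*, with the following properties.*

(i) *The value and derivatives of $f_\omega$ at $x$ are determined by $x$ and the active cubes that contain it.*

(ii) *Every $\varepsilon$-solution for $f_\omega$ lies in the final cube, and $\omega$ and $\omega'$ have the same final cube with probability at most $1/4$.*

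(iii) *For every $x$ and $\omega$, the conditional probability that $x$ lies in a cube that is active for $\omega'$ but not for $\omega$ is at most $\pi$.*

*Then every randomized algorithm needs at least $1/(8\pi)$ evaluations.*

*Proof.* Consider an algorithm with budget $q$. Fix its random choices so that it succeeds for at least three quarters of all $\omega$. With probability at least $1/4$, it succeeds on both $\omega$ and $\omega'$ and their final cubes differ. Its outputs then differ, so the two runs receive different answers at some common query point $x$.

By (i), $x$ lies in a cube that is active for exactly one of $\omega$ and $\omega'$. By symmetry, with probability at least $1/8$ the run on $\omega$ queries a point in a cube that is active only for $\omega'$. The queries of that run are determined by $\omega$, so (iii) gives $q\pi\ge1/8$. □

Here is the main lower bound.

**Theorem 4.6.** *For every $K\ge1$ there is a continuous $\mathcal N$, with $m\le C\log\ell$, for which every randomized algorithm needs at least*

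$$c\,E(\gamma)/(\log\ell)^2$$

*evaluations to find an $\varepsilon$-solution.*

*Proof.* We hide a path of length $T$ in nested cubes. A cube is addressed by a time and a list of keys. The key of the next large cube is assembled from bits generated late in the current one, which makes it hard to skip ahead.

*Step 1: the parameters.* Put $h_0=0$ and

$$h_i=\lfloor\mu\beta^i\rfloor-4n-1\quad(1\le i\le J),\qquad T_i=2^{h_i},\qquad T=T_J,$$

where $\mu\in[\mu_0,\beta\mu_0)$. Take the constant $\mu_0$ so large that $h_1\ge1$ and $h_{i-1}<h_i\le2\beta h_{i-1}$ for $i\ge2$. Every sufficiently large integer equals $h_J$ for some such $\mu$ and some $J\ge2$. Moreover, $T_1\le C$ and $J\le C\log h_J$.

Since $\beta$ solves (4.1), accounting for the rounding gives

$$nh_{i+1}-(n+4)h_i+2h_{i-1}\ge2(4n+1)-n-2\ge6n\qquad(2\le i<J). \tag{4.6}$$

*Step 2: the keys.* Define offsets $o_p$ for $0\le p<h_J$ by

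$$o_p=p\quad(p<h_1),\qquad o_p=o_{p-h_{i-1}}+T_{i-1}\quad(h_{i-1}\le p<h_i,\ i\ge2).$$

For $i\ge2$, let $q_i=\lceil h_i/h_{i-1}\rceil$. Then $q_i\le1+h_i-h_{i-1}\le T_i/T_{i-1}$. Induction on $i$, starting from $o_{h_1-1}<T_1$, shows that the offsets are strictly increasing and that

$$T_{i-1}\le o_p<q_iT_{i-1}\le T_i\qquad(h_{i-1}\le p<h_i,\ i\ge2). \tag{4.7}$$

For $0\le t<T$ and $1\le i\le J+1$, write $[t]_i=T_{i-1}\lfloor t/T_{i-1}\rfloor$. In particular, $[t]_1=t$ and $[t]_{J+1}=0$. For $i\le J$, the $i$th *key* at time $t$ is

$$a_i(t)=\big(\omega_{[t]_i-o_p}\big)_{0\le p<h_i}\in\{0,1\}^{h_i}.$$

The keys at time $t+1$ are determined by the keys at time $t$ and the single bit $\omega_{t+1}$:

- The key $a_1(t+1)$ is $\omega_{t+1}$ followed by the first $h_1-1$ bits of $a_1(t)$.
- If $i\ge2$ and $T_{i-1}$ divides $t+1$, then $a_i(t+1)$ is $a_{i-1}(t+1)$ followed by the first $h_i-h_{i-1}$ bits of $a_i(t)$.
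- The other keys are unchanged.

We call this the *update rule*.

*Step 3: the tree.* A *node of level $i$*, for $1\le i\le J$, is a tuple $(s;b_i,\dots,b_J)$. Here $s\in[0,T)$ is a multiple of $T_{i-1}$, and $b_l\in\{0,1\}^{h_l}$. Its parent is $([s]_{i+1};b_{i+1},\dots,b_J)$. The root has level $J+1$ and time 0, and the leaves have level 1. A node of level $i+1$ has

$$B_i=T_i^2/T_{i-1}$$

children.

A node is *active* if $b_l=a_l(s)$ for all $l\ge i$. The root is active, and so is the parent of any active node. For each time $t$ there is exactly one active leaf, which we call $X_t$. The leaf $X_0$ has all its bits equal to zero.

The *entry* of a node $(s;b_i,\dots,b_J)$ is the leaf $(s;b_1,\dots,b_J)$ in which $b_l$, for $l<i$, consists of the first $h_l$ bits of $b_i$. The entry of the root is $X_0$. Since $[s]_l=s$ for $l\le i$, the entry of an active node with time $s$ is $X_s$.

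A leaf with time $t<T-1$ has two *followers*, obtained by applying the update rule to its keys with each value of the new bit. One follower of $X_t$ is $X_{t+1}$. Entries and followers are defined without reference to $\omega$.

*Step 4: the cubes.* We represent each node of level $i\le J$ by an open cube of side $r_i$, where

$$r_1=\varepsilon\sqrt{2c_1T_1},\qquad r_i=8T_1^{2/n}\,\varepsilon\sqrt{2c_1T_i}\quad(i\ge2).$$

We have $r_{i+1}\ge8B_i^{1/n}r_i$ for $1\le i<J$. For $i=1$ this is immediate, and for $i\ge2$ it is (4.6). So the children of a node can be placed in its core, with disjoint closures.

The $B_J$ cubes of level $J$ fit into $\Omega$ with disjoint closures if

$$r_J\le1/2\qquad\text{and}\qquad B_J(4r_J)^n\le K. \tag{4.8}$$

Since $h_{J-1}\ge h_J/\beta-C$, equation (4.1) gives

$$B_Jr_J^n\le C\varepsilon^nT^{\,2-1/\beta+n/2}=C\varepsilon^nT^{1/\gamma}.$$

We can therefore satisfy (4.8) with a power of two $T$ such that $cE(\gamma)\le T\le E(\gamma)$. Then $J\le C\log\ell$, and $T$ is large when $\varepsilon$ is small. We identify nodes with their cubes, and the root with $\Omega$.

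*Step 5: the neighbors and the objective.* Let $\mathcal N(x)$ consist of $x$, the centers of the entries of all nodes containing $x$, and the centers of the followers of any leaf containing $x$. It has at most $J+4$ points. Each neighbor other than $x$ is a fixed point offered on a relatively open set, so $\mathcal N$ is continuous.

Give a node $Q$ of level $i$ and time $s$ the *depth* $D(Q)=s+J+1-i$. Define

$$f_\omega=1-2\varepsilon^2\sum_{Q\text{ active},\ Q\ne\text{root}}\big(D(Q)-D(\operatorname{parent}Q)\big)\varphi_Q .$$

At level $i$, the difference of depths lies in $[1,T_i]$. By the choice of $r_i$, each term of $f_\omega$ has a Hessian of norm at most 1. At any point, at most one term has a nonzero Hessian, because descendants lie in the core. This proves (A2). Depths are at most $2T$, and $r_J\le1/2$ implies $4\varepsilon^2T\le1$, which proves (A1).

Let $x\in\Omega$, and let $Q$ be the smallest active node containing it. Then $f_\omega(x)\ge1-2\varepsilon^2D(Q)$, while the value at the center of $X_t$ is $1-2\varepsilon^2(t+J)$. If $Q$ is not a leaf, the center of its entry improves on $x$ by at least $2\varepsilon^2$. If $Q=X_t$ with $t<T-1$, the center of $X_{t+1}$ does so. Hence every $\varepsilon$-solution lies in $X_{T-1}$, which we take as the final cube.

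*Step 6: the probabilities.* Let $\nu(w)$ be the number of offsets less than $w$. For $1\le w\le T_1$ we have $\nu(w)=\min\{w,h_1\}$. For $T_{i-1}<w\le T_i$ with $i\ge2$, inequality (4.7) gives $h_{i-1}\le\nu(w)\le h_i$, and $\nu(w)=h_i$ once $w\ge q_iT_{i-1}$. Therefore

$$\sum_{w=1}^{T}2^{-\nu(w)}\le2+\sum_{i=2}^J(q_i+1)\le CJ. \tag{4.9}$$

Fix $\omega$ and a node $(s;b_j,\dots,b_J)$, and write $a'_l$ for the keys of $\omega'$. Say that the node is *matched* if, for some $l\in\{j,\dots,J\}$,

$$[s]_{l+1}\le u<[s]_l\qquad\text{and}\qquad a'_l(s)=b_l .$$

For given $l$ and $u$ in this range, put $w=[s]_l-u$, so that $1\le w<T_l$. The key $a'_l(s)$ contains $\nu(w)$ distinct redrawn bits. It therefore equals $b_l$ with probability at most $2^{-\nu(w)}$. Summing over $l$ and averaging over $u$, we find from (4.9) that the node is matched with probability at most

$$\pi=CJ^2/T .$$

Now let $(s;b_j,\dots,b_J)$ be the smallest node containing a point $x$. Suppose that the node of some level $i\ge j$ containing $x$ is active for $\omega'$ but not for $\omega$. Its keys involve only bits with index at most $[s]_i$, so $[s]_i>u$. There is then an $l\ge i$ with $[s]_{l+1}\le u<[s]_l$, and activity for $\omega'$ gives $a'_l(s)=b_l$. Thus the smallest node is matched. This proves hypothesis (iii) of Lemma 4.5.

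Likewise, if the final cubes coincide and $u<T-1$, then the final leaf of $\omega$ is matched. So they coincide with probability at most $\pi+1/T$, which is at most $1/4$ for small $\varepsilon$. Hypothesis (i) holds by construction. Lemma 4.5 gives the lower bound $cT/J^2$. □

For bounded $K$, the bound does not depend on the one-sided definition of continuity. We may place all cubes in one category, at the cost of a constant factor. Each rule for producing a neighbor is then constant on each of finitely many cubes with disjoint closures, so it extends to a smooth map of the box into itself. The added neighbors create no new solutions.

The two remaining lower bounds need only one scale. Their neighbors consist of translations, changes of category, and a return to one default point.

**Lemma 4.7.** *There is a constant $c_2>0$ with the following property. Let $S$ and $h$ be positive integers with $S\le c_2\varepsilon^{-2}$ and $2^h\le c_2MS^{-n/2}$. Then there are disjoint open cubes $Q_z$, for $z\in\{0,1\}^h$, and a 1-Lipschitz $\mathcal N$ with $m\le(2h+1)^2+1$. For each $D:\{0,1\}^h\to\{0,\dots,S\}$ there is an objective $f_D$, satisfying* (A1) *and* (A2)*, such that:*

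(i) *on $Q_z$ the function depends on $D$ only through $D(z)$, and near any point outside these cubes it equals 1;*

(ii) *every $\varepsilon$-solution lies in a cube $Q_z$ with $D(z)\ge D(0)$ and $D(z)\ge D(z')$ for all $z'$ within Hamming distance 2 of $z$.*

*Proof.* Let $r$ be the smallest power of two with $r^2\ge12c_1S\varepsilon^2$. For small $c_2$ we have $r\le1$. Divide the first $2^{\lfloor\log_2K\rfloor}$ categories into dyadic cubes of side $r$. Address these cubes by the binary digits of their category and position. For small $c_2$ there are at least $h$ digits. Select $h$ of them and set the others to zero. This defines the cubes $Q_z$.

Each selected category digit gives a move that flips it and leaves unused categories fixed. Each selected position digit gives two moves, which add or subtract its place value and then apply $P$. Count the identity as a move also. Let $\mathcal N(x)$ consist of the results of any two successive moves, together with the center of $Q_0$. These maps are all 1-Lipschitz.

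Set

$$f_D=1-4\varepsilon^2\sum_z\big(S+1+D(z)\big)\varphi_{Q_z}.$$

The choice of $r$ gives (A1) and (A2), and (i) is clear.

Let $x$ be an $\varepsilon$-solution. If $\varphi_{Q_z}(x)\le1/2$ for all $z$, then the center of $Q_0$ improves on $x$ by at least $2\varepsilon^2$. So $\varphi_{Q_z}(x)>1/2$ for some $z$. If $D(0)>D(z)$, that center again improves on $x$ by more than $\varepsilon^2$. If $D(z')>D(z)$ for some $z'$ within distance 2, then two moves take $x$ to the corresponding point of $Q_{z'}$, with a decrease above $2\varepsilon^2$. This proves (ii). □

**Theorem 4.8.** *Let $K\ge1$.*

(i) *There is a 1-Lipschitz $\mathcal N$, with $m\le C\ell^2$, for which every randomized algorithm needs at least $cE(\gamma_L)$ evaluations to find an $\varepsilon$-solution.*

(ii) *There is a 1-Lipschitz $\mathcal N$, with $m\le C\ell^2$, for which every deterministic algorithm needs at least $cE(\gamma_D)/\ell$ evaluations.*

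*Proof.* For (i), apply Lemma 4.7 with $S=T=2^\kappa$ and $h=2\kappa$, where $\kappa$ is as large as the lemma permits. Then $T\ge cE(\gamma_L)$ and $h\le C\ell$.

For $0\le t<T$, let the first $\kappa$ bits of $X_t$ be the reflected Gray code of $t$. For $0\le j<\kappa$, let bit $j$ of the second half be $\omega_s$, where $s\le t$ is the largest integer congruent to $j$ modulo $\kappa$. Then $X_0=0$, and consecutive points differ in at most two bits.

Put $D(X_t)=t+1$, and $D=0$ elsewhere. Call the cubes $Q_{X_t}$ active. By Lemma 4.7, all $\varepsilon$-solutions lie in the last of them.

A given cube can be active only at the time $t$ named by its first $\kappa$ bits. If $u\ge t$, its status is the same for $\omega$ and $\omega'$. If $u<t$, it is active for $\omega'$ with probability at most $2^{-\min\{\kappa,t-u\}}$. Averaging over $u$ gives $\pi\le2/T$. In the same way, the final cubes coincide with probability at most $3/T$. Lemma 4.5 proves (i).

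For (ii), apply Lemma 4.7 with $S=2^h$ as large as permitted, so that $S\ge cE(\gamma_D)$ and $h\le C\ell$. We follow the adversary of [10]. It assigns the values $1,2,\dots,S$ of $D$ in increasing order, and keeps the set $U$ of unassigned vertices connected in the hypercube.

When the algorithm queries $Q_z$ with $z\in U$, the adversary retains a largest component of $U\setminus\{z\}$. It assigns values to the other components in order of decreasing distance from $z$ within $U$, and then to $z$. Every assigned vertex has an adjacent vertex whose value is, or will be, larger.

We claim that $|U|>S/2$ as long as fewer than $S/(2h+2)$ queries have been made. Let $R$ be the set of vertices that were queried while unassigned. The components of the complement of $R$ are $U$ and the discarded components, and each discarded component has at most $S/2$ vertices.

Suppose that $|U|\le S/2$. Two independent uniform vertices then lie in a common component with probability at most $1/2$. Join them by correcting their bits in order. This walk meets $R$ with probability at least $1/2$, and each of its $h+1$ vertices is uniform. Hence $|R|\ge S/(2h+2)$, which proves the claim.

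If the algorithm stops sooner, choose $z^*\in U$ whose cube does not contain the output. Assign the remaining values in order of decreasing distance from $z^*$ within $U$. Only $z^*$ then satisfies the condition in Lemma 4.7(ii), so the output is not an $\varepsilon$-solution. □

### 4.3. Stronger results

The extended poll of [4] yields further conditions. A promising neighbor has a stationary point in its category whose value lies between that of the neighbor and that of the solution. Under the strong extended poll, an interior neighbor that ties the solution is itself stationary.

For bounded $K$, approximate forms of these conditions can be obtained with the same exponents $\gamma$ and $\gamma_D$. We do not require the stationary point to be joined to the neighbor by a path of polls, and we make no such claim for $\gamma_L$.

**Theorem 4.9.** *Under* (A1)–(A3)*, one can find an $\varepsilon$-solution $x$ with the following properties for each $y\in\mathcal N(x)$.*

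(i) *The algorithm also returns a point $z$ with $z^d=y^d$, $\chi(z)\le\varepsilon$, and $f(x)\le f(z)\le f(y)+\varepsilon^2$.*

(ii) *If $f(y)\le f(x)+\varepsilon^2/32$, then $\chi(y)\le\varepsilon$.*

*A randomized algorithm does so with at most $CK(m+K\ell)\varepsilon^{-n\gamma}$ expected evaluations. A deterministic one uses at most $CK(m+K)\varepsilon^{-n\gamma_D}$.*

*Proof.* Keep one incumbent $z_j$ in each category $j$, and let $x$ be the best of them. At each iteration, evaluate $f$ on all the sets $\mathcal N^c(z_j)$, on $\mathcal N(x)$, and on $\mathcal N^c(y)$ for all $y\in\mathcal N(x)$. Say that category $j$ is *improved* if one of these points lies in it and has value at most $f(z_j)-\delta$. Stop if no category is improved.

In the randomized version, draw $\mathcal S(z_j)$ for each improved category, treating that category as the whole domain. Replace $z_j$ by the best poll or search point in it. The successive incumbents of each category form a descending sequence. By Proposition 4.3 with $K=1$, the expected number of iterations is at most $CK\varepsilon^{-n\gamma}$.

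In the deterministic version, start each $z_j$ at the best vertex used by GRID for $K=1$, and omit the search. As in Theorem 4.4(ii), each category is improved at most $C\varepsilon^{-n\gamma_D}$ times. Multiplying by the cost of an iteration gives both bounds.

At termination, Lemma 4.1(i) gives $\chi(z_j)\le\varepsilon$ for every $j$. For $y\in\mathcal N(x)$ and $j=y^d$, we have $f(x)\le f(z_j)<f(y)+\delta$. This proves (i) and shows that $x$ is an $\varepsilon$-solution.

Suppose that $f(y)\le f(x)+\varepsilon^2/32$ and $\chi(y)>\varepsilon$. Since $\varepsilon^2/32<\delta/2$, Lemma 4.1(i) gives a point of $\mathcal N^c(y)$ with value below $f(x)-\delta\le f(z_j)-\delta$. Category $j$ would then be improved. This proves (ii). □

## 5. Examples

### 5.1. A bounded number of categories

For bounded $K$, the cost (1.2) is a power of $1/\varepsilon$. Table 5.1 lists its exponent. The last column gives the best earlier upper bound that we know for stationarity alone, from bisection when $n=1$ and from [7, 9] otherwise.

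**Table 5.1.** *Exponents of $1/\varepsilon$.*

| $n$ | Deterministic | Randomized, continuous neighbors | Randomized, Lipschitz neighbors | Earlier bound, no neighbors |
|---|---|---|---|---|
| 1 | 0.667 | 0.438 | 0.400 | 0 |
| 2 | 1 | 0.764 | 0.667 | 0.5 |
| 3 | 1.2 | 1 | 0.857 | 1 |
| 4 | 1.333 | 1.172 | 1 | 1.2 |
| 10 | 1.667 | 1.615 | 1.429 | 1.636 |

With one continuous variable, neighbors raise the cost from logarithmic to polynomial in $1/\varepsilon$. For deterministic algorithms they raise the exponent in every dimension.

The case $n=3$ shows why Lipschitz neighbors are cheaper. Here $\gamma=1/3$ and $\beta=2$, and the path in Theorem 4.6 has about $\varepsilon^{-1}$ steps. There are about $\varepsilon^{-3/2}$ top-level cubes, of which about $\varepsilon^{-1/2}$ are active. A random point lands in an active one with probability about $\varepsilon$, so sampling is no faster than following the path.

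With Lipschitz neighbors, each large cube would lead to only a few others. An algorithm could then move from cube to cube without following the path inside them, as FLOOD does. The neighbors of Theorem 4.6 prevent this by making the next large cube depend on the fine position within the current one.

### 5.2. Problems without discrete variables

Take $K=1$ and $\mathcal N(x)=\{x\}$ in Theorem 4.4(iii).

**Corollary 5.1.** *Let $f:[0,1]^n\to[0,1]$ have a 1-Lipschitz gradient. A point with $\chi(x)\le\varepsilon$ can be found with at most $C\varepsilon^{-2n/(n+4)}$ function evaluations in expectation.*

For every $n\ge3$, this exponent is smaller than those of the deterministic methods in [7, 9, 13]. In three dimensions the bound falls from $\varepsilon^{-1}$ to $\varepsilon^{-6/7}$. We do not claim that the corollary is optimal, since our lower bounds use neighbors, and for $n\le2$ it is not.

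The constants in our upper bounds grow rapidly with $n$. The results describe the dependence on accuracy and on the number of categories when the number of continuous variables is fixed.
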